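# A Lossless and Scalable Variable Filter for Data Efficient Markov Boundary Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether discarding variables before a Markov boundary search forces the search to condition on larger sets. We study the filter of the MBOR algorithm, which conditions on at most two variables. Under faithfulness, we prove that it keeps a smallest separating set between the target and every non-neighbor. It can nevertheless raise the conditioning set size needed to reject a false spouse from $0$ to $n-4$, where $n$ is the number of variables. One additional check removes this loss entirely. For every $k\ge 2$, we obtain a local algorithm that returns the smallest superset of the boundary that all tests of order at most $k$ can justify. It runs $O(nv^2+v^{k+2})$ tests when $v$ variables are kept, against $\Theta(n^{k+2})$ for the known complete method. We also determine how far the filter can be strengthened before it loses small separating sets.

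## 1 Introduction

Selecting the features relevant to a target $T$ from many variables and few instances is often done by learning the Markov boundary $\mathbf{MB}_T$ with conditional independence tests [1, 2, 3]. Such a learner should run few tests. It should also keep their *order*, the size of the conditioning set, small.

Rodrigues de Morais and Aussem [3] address both needs with a filter. The first phase of their algorithm MBOR uses tests of order at most two to find a superset $\mathbf{MBS}$ of the boundary. All other variables are then deleted from the data. They prove that restriction to any superset of $\mathbf{MB}_T$ preserves the boundary and the neighbors of $T$. This says nothing about the order of the tests needed afterwards, and a deleted variable may be the one that made a low-order decision possible. Hence our question: *how much data efficiency does the filter itself destroy?*

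We show that it destroys none for parents and children, and that it can destroy almost all of it for spouses. We then repair the loss by testing the discarded variables against each candidate spouse, with the separating sets that the filter has already found. The resulting algorithm, called MBCore, rejects every variable that tests of order at most $k$ on the *whole* data set can safely reject. Its tests of order above two involve only a subset of $\mathbf{MBS}\cup\{T\}$, and this subset does not depend on $k$. To our knowledge, this guarantee was previously available only by learning the whole network [4, 5].

Section 2 fixes the notation. Section 3 shows how filtering can fail and reviews earlier work. Section 4 presents MBCore, and Section 5 proves its correctness and optimality. Section 6 examines the limits of these results on explicit networks.

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on a set $\mathbf U$ of $n$ variables. We assume that the distribution is faithful to $\mathcal G$ and that the tests are reliable. Thus $A\perp B\mid\mathbf Z$ denotes both independence and d-separation, and we call $\mathbf Z$ a *separator* of $A$ and $B$. The boundary $\mathbf{MB}_T$ consists of the parents and children of $T$ and its *spouses*, the other parents of its children.

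We write $\mathrm{An}(\mathbf W)$ for the ancestors of $\mathbf W$, including $\mathbf W$ itself. The *family* of a vertex consists of the vertex and its parents. The moral graph $M(\mathbf W)$ has vertex set $\mathrm{An}(\mathbf W)$, and two vertices are adjacent if both lie in the family of some vertex of $\mathrm{An}(\mathbf W)$. Commas in arguments denote unions.

A walk may repeat vertices. It is *$\mathbf Z$-open* if every collider occurrence is in $\mathbf Z$ and every other occurrence, including the two ends, is outside $\mathbf Z$. We write $A\sim_{\mathbf Z}B$ if such a walk joins $A$ and $B$. In particular, $A\sim_{\mathbf Z}A$ for $A\notin\mathbf Z$. We use four standard facts, in which $A,B\notin\mathbf Z$ are distinct.

- **(F1)** $A\perp B\mid\mathbf Z$ iff $\mathbf Z$ separates $A$ from $B$ in $M(A,B,\mathbf Z)$ [6].
- **(F2)** $A\not\perp B\mid\mathbf Z$ iff $A\sim_{\mathbf Z}B$ [7].
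- **(F3)** An open walk or d-connecting path between $A$ and $B$ given $\mathbf Z$ lies in $\mathrm{An}(A,B,\mathbf Z)$.
- **(F4)** If $C$ has no child in $\mathrm{An}(\mathbf W)$, a path of $M(\mathbf W)$ between two other vertices can be shortened to avoid $C$. Indeed, the neighbors of $C$ are its parents, which are pairwise adjacent.

A *budget* $\mathcal Z$ is a collection of permitted conditioning sets that is closed under taking subsets. The main example is $\mathcal Z_k$, the sets of size at most $k$. Another is the collection of sets with at most a given number of joint values. Two DAGs on $\mathbf U$ are *$\mathcal Z$-equivalent* if they agree on every test whose conditioning set is in $\mathcal Z$. Put

$$\mathbf{MB}_T^{\mathcal Z}=\bigcup\{\mathbf{MB}_T(\mathcal G'):\ \mathcal G'\text{ is }\mathcal Z\text{-equivalent to }\mathcal G\}.$$

A *learner* is a deterministic algorithm that sees the data only through the answers to tests. It is *safe* if its output contains the boundary for every DAG. If a safe learner conditions only on sets in $\mathcal Z$ when run on $\mathcal G$, it behaves identically on all $\mathcal Z$-equivalent DAGs. Its output therefore contains $\mathbf{MB}_T^{\mathcal Z}$, which is the best possible answer within the budget.

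The filter of MBOR [3] works as follows. It first builds a set $\mathbf{PCS}$ by removing each variable $A$ for which it finds a separator $\mathbf{dSep}(A)$ from $T$ of size at most one. For each $C\in\mathbf{PCS}$, it then collects the removed variables $A$ with $T\not\perp A\mid\mathbf{dSep}(A)\cup\{C\}$. It drops those with $T\perp A\mid\{C,Q\}$ for another collected $Q$. The set $\mathbf{MBS}$ consists of $\mathbf{PCS}$ and the collected variables that remain.

## 3 Problems with Variable Filtering

A discarded variable can be useful in two ways, which we illustrate in turn.

### 3.1 Lost Separators

Consider the arcs $A\to P_i\to T$ for $i=1,\dots,m$, together with $A\to X\to C\leftarrow T$. The spouse $X$ is separated from $T$ by $\{A\}$. Inside $\mathbf{MB}_T$, every separator contains all the $P_i$. Restriction to a superset of the boundary can thus raise the size of the smallest separator from $1$ to $n-4$.

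### 3.2 Lost Witnesses

Consider now the arcs

$$T\to C,\qquad A\to X,\qquad C\leftarrow S_i\to X\quad(i=1,\dots,m).\tag{1}$$

Here $X$ is not a spouse of $T$. Separating it from $C$, or from $T$ given $C$, requires all the $S_i$. Yet two marginal tests exclude the arc $X\to C$, because $A$ depends on $X$ and is independent of $C$. The witness $A$ belongs to no minimal separator, and MBOR discards it.

### 3.3 Existing Alternatives

Wienöbst and Liśkiewicz [4] use such witnesses in their algorithm LOCI. It represents all DAGs that are $\mathcal Z_k$-equivalent to $\mathcal G$, so $\mathbf{MB}_T^{\mathcal Z_k}$ can be read from its output. This is the closest earlier result. Its input consists of all tests of order at most $k$, which number $\Theta(n^{k+2})$ for fixed $k$. Kocaoglu [5] characterizes the same equivalence, and Lee et al. [8] study more general collections of conditioning sets. These methods are global. Definition 2 and Theorem 6 below restate their ideas in the form we need, and we claim no novelty for either.

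Local methods give different guarantees. PCMB [2], MBOR and the related HPC [9] are correct when no limit is placed on the order. The same holds for recent methods that search inside Markov blankets [10]. SNAP [11] discards non-ancestors with low-order tests and preserves the graph over the possible ancestors of the targets. Its purpose is effect estimation, and it may discard members of the boundary.

On the graphical side, Acid and de Campos [12] showed that minimal separators are vertex cuts of an ancestral moral graph. Colombo et al. [13] confine the search for separators to biconnected components of an estimated global skeleton. We combine these two ideas and show that the filter of MBOR already contains the relevant components.

## 4 New Method

MBCore keeps only the variables that no run of the MBOR filter could discard.

**Definition 1.** *For $\mathbf W=\emptyset$ or $\mathbf W=\{C\}$, let $\mathbf K_{\mathbf W}$ be the set of $A\notin\mathbf W\cup\{T\}$ such that $T\not\perp A\mid\mathbf W\cup\mathbf Q$ for all $\mathbf Q\subseteq\mathbf U\setminus\{T,A\}$ with $|\mathbf Q|\le1$. The* core *is*

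$$\mathbf K=\mathbf K_\emptyset\cup\bigcup_{C\in\mathbf K_\emptyset}\mathbf K_C .$$

Neighbors of $T$ lie in $\mathbf K_\emptyset$, and a spouse through a child $C$ lies in $\mathbf K_C$. Moreover, $\mathbf K_\emptyset\subseteq\mathbf{PCS}$. For $C\in\mathbf K_\emptyset$, a member of $\mathbf K_C\setminus\mathbf{PCS}$ is collected by MBOR and never dropped. Hence

$$\mathbf{MB}_T\subseteq\mathbf K\subseteq\mathbf{MBS}.$$

**Definition 2.** *A* refutation *of an arc $A\to B$ is a pair $(Y,\mathbf Z)$ with $\mathbf Z\in\mathcal Z$ and $A,B,Y\notin\mathbf Z$, such that $Y\sim_{\mathbf Z}A$ and $Y\not\sim_{\mathbf Z}B$. It is* inner *if $\{Y\}\cup\mathbf Z\subseteq\mathbf K\cup\{T\}$.*

An arc of $\mathcal G$ has no refutation, because an open walk to $A$ extends along $A\to B$ [4, Lemma 1]. The case $Y=A$ is an ordinary separator, and the case $Y\ne A$ is a witness.

MBCore (Algorithm 1) has three phases. Phase I computes the core with the subroutine *Filter* (Algorithm 2). Phase II keeps a candidate neighbor if one OR the other orientation survives. Phase III examines the candidate spouses. After Phase I, only condition (c) looks outside the core, and its tests have order at most two.

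**Algorithm 1.** *MBCore*

**Require:** $T$: target; $\mathcal Z$: budget containing $\mathcal Z_2$
**Ensure:** $\mathbf{PC}\cup\mathbf{SP}=\mathbf{MB}_T^{\mathcal Z}$

**Phase I:** *Find the core*

1. $[\mathbf K_\emptyset,\mathbf{sep}_\emptyset]=\mathit{Filter}(T,\emptyset)$
2. **for all** $C\in\mathbf K_\emptyset$: $[\mathbf K_C,\mathbf{sep}_C]=\mathit{Filter}(T,\{C\})$

**Phase II:** *Find the possible parents and children*

3. $\mathbf{PC}=\{X\in\mathbf K_\emptyset:\ T\to X\text{ or }X\to T\text{ has no inner refutation}\}$
4. **for all** $X\in\mathbf K\setminus\mathbf{PC}$: choose inner refutations $(Y_1,\mathbf Z_1)$ of $T\to X$ and $(Y_2,\mathbf Z_2)$ of $X\to T$, and set $\mathbf D(X)=\mathbf Z_1\cup\mathbf Z_2$

**Phase III:** *Find the possible spouses*

5. $\mathbf{SP}=\emptyset$
6. **for all** $C\in\mathbf K_\emptyset$ and $X\in\mathbf K_C\setminus\mathbf{PC}$: add $X$ to $\mathbf{SP}$ if
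   - (a) $C\notin\mathbf D(X)$,
   - (b) neither $T\to C$ nor $X\to C$ has an inner refutation, and
   - (c) $A\perp X\mid\mathbf{sep}_C(A)$ for all $A\notin\mathbf K_C\cup\{T,C\}$ with $X\notin\mathbf{sep}_C(A)$.

**Algorithm 2.** *Filter*

**Require:** $T$: target; $\mathbf W$: set of at most one variable
**Ensure:** $\mathbf K_{\mathbf W}$, and a separator $\mathbf{sep}_{\mathbf W}(A)$ of $T$ and each $A\notin\mathbf K_{\mathbf W}\cup\mathbf W\cup\{T\}$

1. $\mathbf K_{\mathbf W}=\emptyset$; $\mathbf L=\{A\notin\mathbf W\cup\{T\}:T\not\perp A\mid\mathbf W\}$; $\mathbf{sep}_{\mathbf W}(A)=\mathbf W$ for the other $A$
2. **while** $\mathbf L\neq\emptyset$: pick $A\in\mathbf L$ and do lines 3–5
3. **for all** $Q\in\mathbf L$: **if** $Q\ne A$ and $T\perp A\mid\mathbf W\cup\{Q\}$ **then** set $A=Q$
4. move $A$ from $\mathbf L$ to $\mathbf K_{\mathbf W}$
5. **for all** $B\in\mathbf L$: **if** $T\perp B\mid\mathbf W\cup\{A\}$ **then** remove $B$ from $\mathbf L$ and set $\mathbf{sep}_{\mathbf W}(B)=\mathbf W\cup\{A\}$

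All choices follow a fixed rule, and test results are cached. The refutations in line 4 of MBCore always exist. For $X\in\mathbf K_\emptyset$ this follows from line 3. Otherwise we may take $(T,\mathbf{sep}_\emptyset(X))$ and $(X,\mathbf{sep}_\emptyset(X))$.

## 5 Proof of Correctness and Optimality Under Faithfulness

We first verify the filter. We then show that refutations can be moved into the core, and finally that an arc with no refutation can be added to the graph unnoticed.

**Theorem 1.** *Filter$(T,\mathbf W)$ returns $\mathbf K_{\mathbf W}$ after at most $n(2|\mathbf K_{\mathbf W}|+1)$ tests. Every recorded separator satisfies $\mathbf{sep}_{\mathbf W}(A)\subseteq\mathrm{An}(T,A,\mathbf W)$.*

*Proof:* Let $\mathbf L_0$ be the initial value of $\mathbf L$. Say that $Q\notin\mathbf W\cup\{T,A\}$ *dominates* $A\in\mathbf L_0$ if $T\perp A\mid\mathbf W\cup\{Q\}$. Then $\mathbf K_{\mathbf W}$ is the set of undominated members of $\mathbf L_0$. We show that domination is a strict partial order on $\mathbf L_0$.

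Let $Q$ dominate $A$, and put $H=M(T,A,\mathbf W)-\mathbf W$. By (F1), $H$ has a path from $T$ to $A$, and every such path contains $Q$. Thus $Q\in\mathrm{An}(T,A,\mathbf W)$, which proves the last assertion of the theorem.

Let $\mathbf R$ be the component of $T$ in $H-Q$. An edge of $H$ with an end in $\mathbf R$ lies in the family of some $F\in\mathrm{An}(T,A,\mathbf W)$. If $F\notin\mathrm{An}(T,Q,\mathbf W)$, then $F$ has a directed path to $A$ avoiding $Q$ and $\mathbf W$. This would put $A$ in $\mathbf R$. So every such edge belongs to $M(T,Q,\mathbf W)$.

Consequently, on any path from $T$ to $A$ in $H$, the part from $T$ to $Q$ is a path of $M(T,Q,\mathbf W)-\mathbf W$. Hence $Q\in\mathbf L_0$, and any $Q'$ dominating $Q$ lies on this part. So $Q'$ is a vertex of $H$ other than $A$ that separates $T$ from $A$ in $H$. By (F1), $Q'$ dominates $A$.

Each round removes from $\mathbf L$ one variable and all those it dominates. Therefore $\mathbf L$ always contains the dominators of its members. In line 3, $A$ only moves upwards. A dominator of its final value would have replaced $A$ when scanned, so the final value is undominated. Undominated variables leave $\mathbf L$ only at line 4. There are thus exactly $|\mathbf K_{\mathbf W}|$ rounds, each with at most $2n$ tests. □

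**Definition 3.** *For an undirected graph $H$ containing $T$, let $\beta(H)$ consist of $T$ and the vertices $A$ that are joined to $T$ in $H-\mathbf Q$ for every set $\mathbf Q$ of at most one vertex other than $T$ and $A$.*

This is the union of the biconnected components that contain $T$.

**Theorem 2.** *Let $T\in\mathbf W$, $\beta=\beta(M(\mathbf W))$ and $A,B\in\beta$. If $(Y,\mathbf Z)$ refutes $A\to B$, then so does $(Y',\mathbf Z\cap\beta)$ for some $Y'\in\beta$. If $Y=A$, we may take $Y'=A$.*

*Proof:* Put $H=M(\mathbf W)$. We first note that *a path of $H$ with both ends in $\beta$ lies in $\beta$*. Otherwise it contains a vertex $V\notin\beta$, which some single vertex $Q$ separates from $T$. Each end of the path equals $Q$ or is joined to $T$ in $H-Q$. So both halves of the path from $V$ contain $Q$, which is impossible.

It follows that a vertex of $\beta$ with a parent outside $\beta$ has no parent in $\beta$. Indeed, the two parents would be adjacent in $H$, giving a path that leaves $\beta$ and returns.

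Take a $\mathbf Z$-open walk from $Y$ to $A$, trivial if $Y=A$. Let $S\to\cdots\to A$ be its longest final segment directed towards $A$, possibly trivial. This segment avoids $\mathbf Z$. Either $S$ starts the walk, or the preceding edge points out of $S$. An open walk from $S$ to $B$ would therefore yield one from $Y$ to $B$. Hence $S\not\sim_{\mathbf Z}B$.

Let $Y'$ be the first vertex of the segment in $\beta$. Then $Y'\ne B$ and $Y'\sim_{\mathbf Z\cap\beta}A$. Suppose that a path $\pi$ d-connects $Y'$ and $B$ given $\mathbf Z\cap\beta$. By (F3) it is a path of $H$, so it lies in $\beta$. It is therefore also d-connecting given $\mathbf Z$.

If $Y'=S$, this is a contradiction. Otherwise $Y'$ has a parent outside $\beta$, so $\pi$ leaves $Y'$ by an outgoing arc. Then $S\to\cdots\to Y'$ followed by $\pi$ d-connects $S$ and $B$ given $\mathbf Z$, again a contradiction. □

**Theorem 3.** *If $X\in\mathbf K_\emptyset$, then $X\in\beta(M(T,X))\subseteq\mathbf K_\emptyset\cup\mathbf K_X\cup\{T\}$.*

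*Proof:* The membership of $X$ follows from (F1). Let $A\in\beta(M(T,X))\setminus\{T,X\}$, and let $\mathbf Q$ be as in Definition 1. There is a path from $T$ to $A$ in $M(T,X)-\mathbf Q$.

If $X\in\mathrm{An}(T)$, this path lies in $M(T,A,\mathbf Q)$, so $T\not\perp A\mid\mathbf Q$. Thus $A\in\mathbf K_\emptyset$. Otherwise $X$ has no child in $\mathrm{An}(T,X)$, and by (F4) the path can avoid $X$. It lies in $M(T,A,X,\mathbf Q)$, so $T\not\perp A\mid\{X\}\cup\mathbf Q$. Thus $A\in\mathbf K_X$. □

The next theorem shows that the failure of Section 3.1 never happens to the MBOR filter.

**Theorem 4.** *Let $X\neq T$ be non-adjacent to $T$. Then $\mathbf K$, and hence $\mathbf{MBS}$, contains a separator of $T$ and $X$ of minimum size. If that size is at least two, $\mathbf K$ contains every inclusion-minimal separator of $T$ and $X$.*

*Proof:* If the minimum size is at most one, it is attained by $\mathbf{sep}_\emptyset(X)\subseteq\mathbf K_\emptyset$. Otherwise $X\in\mathbf K_\emptyset$. Let $\mathbf Z$ be a minimal separator, and apply Theorem 2 to the refutation $(X,\mathbf Z)$ of $X\to T$, with all sets permitted. It shows that $\mathbf Z\cap\beta(M(T,X))$ is a separator, so this set equals $\mathbf Z$. Theorem 3 gives $\mathbf Z\subseteq\mathbf K$. □

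The reason is that MBOR searches for spouses through every member of $\mathbf{PCS}$, including the false positives. The search through a false positive $X$ recovers the variables needed to eliminate $X$.

For spouses we need a larger moral graph, and this is where condition (c) enters.

**Theorem 5.** *Let $C\in\mathbf K_\emptyset$ and $X\in\mathbf K_C$. Suppose that $C\notin\mathrm{An}(T,X)$ and that condition (c) holds. Then*

$$C,X\in\beta(M(T,C,X))\subseteq\mathbf K_C\cup\{T,C\}.$$

*Proof:* Put $H=M(T,C,X)$ and $H_0=M(T,C)$. Theorem 3 gives $C\in\beta(H_0)\subseteq\beta(H)$. Since $X\in\mathbf K_C$, (F1) gives $X\in\beta(H)$.

Call a variable *discarded* if it is outside $\mathbf K_C\cup\{T,C\}$, and let $\mathbf N=\mathrm{An}(X)\setminus\mathrm{An}(T,C)$. We claim that *no discarded variable belongs to the family of a vertex of $\mathbf N$*.

Suppose that a discarded $A$ does. Then $A\ne X$, and $A$ has a directed path to $X$ whose later vertices all lie in $\mathbf N$. These vertices are proper descendants of $A$ outside $\mathrm{An}(T,C)$, so they are outside $\mathrm{An}(T,C,A)$. By Theorem 1, none of them is in $\mathbf{sep}_C(A)$. Thus $X\notin\mathbf{sep}_C(A)$ and $A\not\perp X\mid\mathbf{sep}_C(A)$. This contradicts (c) and proves the claim.

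Now let $A$ be any discarded vertex of $H$. By the claim, $A\in\mathrm{An}(T,C)$. Write $\mathbf{sep}_C(A)=\{C\}\cup\mathbf Q$ with $|\mathbf Q|\le1$. By Theorem 1 and (F1), this set lies in $H_0$ and separates $A$ from $T$ there.

Let $\mathbf R$ be the component of $A$ in $H_0-\mathbf{sep}_C(A)$. By (F1), every member of $\mathbf R$ is independent of $T$ given $\{C\}\cup\mathbf Q$, so it is discarded. An edge of $H$ that is absent from $H_0$ lies in the family of a vertex of $\mathbf N$. By the claim, no such edge touches $\mathbf R$. Hence $\{C\}\cup\mathbf Q$ still separates $A$ from $T$ in $H$.

Finally, $C$ has no child in $\mathrm{An}(T,C,X)$. By (F4), $\mathbf Q$ alone separates $A$ from $T$ in $H$. Thus $A\notin\beta(H)$. □

The last ingredient underlies the global results of [4, 5]. We include a direct proof.

**Theorem 6.** *Let $\mathcal Z$ be any budget.*

*(i) If $Y\sim_{\mathbf Z}A$, $A\sim_{\mathbf Z}B$ and $Y\not\sim_{\mathbf Z}B$, then $A\notin\mathrm{An}(B)$. In particular, if $A\in\mathrm{An}(B)$ and no set in $\mathcal Z$ separates $A$ and $B$, then $A\to B$ has no refutation.*

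*(ii) If $A\to B$ has no refutation and $B\notin\mathrm{An}(A)$, then adding $A\to B$ to $\mathcal G$ gives a $\mathcal Z$-equivalent DAG.*

*Proof:* (i) Suppose that there is a directed path from $A$ to $B$. If it avoids $\mathbf Z$, append it to an open walk from $Y$ to $A$. Otherwise let $F$ be its first vertex in $\mathbf Z$, and insert $A\to\cdots\to F\leftarrow\cdots\leftarrow A$ between the two given open walks. Both cases give $Y\sim_{\mathbf Z}B$.

(ii) Assume that the arc is new. The enlarged graph is acyclic, and open walks of $\mathcal G$ remain open in it. Conversely, fix $\mathbf Z\in\mathcal Z$. Among the $\mathbf Z$-open walks of the enlarged graph with given ends, choose one that uses the new arc least often.

Suppose that it uses the arc. Reversing the walk if necessary, it contains a directed segment $S\to\cdots\to A\to B$, where $S$ starts the walk or is preceded by an edge pointing out of $S$. The part from $S$ to $A$ belongs to $\mathcal G$ and avoids $\mathbf Z$. Also, $S$ is neither $B$ nor a descendant of $B$.

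Let $\mathbf Z_0\in\mathcal Z$ be obtained from $\mathbf Z$ by deleting $B$ and its descendants. In $\mathcal G$ we have $S\sim_{\mathbf Z_0}A$, and hence $S\sim_{\mathbf Z_0}B$, since there is no refutation. Take such a walk and stop it at its first visit to $B$. By (F3) it contains no proper descendant of $B$. It therefore ends with an arrowhead at $B$, and its other vertices lie in $\mathbf Z$ exactly when they lie in $\mathbf Z_0$.

Substitute this walk for the segment. The vertex $S$ remains a non-collider, and the status of $B$ is unchanged. We obtain a $\mathbf Z$-open walk that uses the new arc less often, a contradiction. □

**Theorem 7.** *Assume faithfulness and reliable tests, and let $\mathcal Z\supseteq\mathcal Z_2$ be a budget. Then MBCore returns exactly $\mathbf{MB}_T^{\mathcal Z}$. Its set $\mathbf{PC}$ consists exactly of the variables adjacent to $T$ in some $\mathcal Z$-equivalent DAG.*

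*With $v=|\mathbf K|+1$, it runs at most $3nv^2$ tests of order at most two, together with tests in the budget that involve only $\mathbf K\cup\{T\}$. For $\mathcal Z=\mathcal Z_k$, the total is at most $3nv^2+v^{k+2}$.*

*Proof: No possible member is missed.* A neighbor of $T$ enters $\mathbf{PC}$, since its true arc has no refutation. Let $X\notin\mathbf{PC}$ be a spouse, with $T\to C\leftarrow X$. Then $C\in\mathbf K_\emptyset$, $X\in\mathbf K_C$, and (b) holds.

If $\mathbf Z$ contains $C$ but neither $T$ nor $X$, an open walk ending at one of $T,X$ extends through $C$ to the other. Thus $Y\sim_{\mathbf Z}T$ iff $Y\sim_{\mathbf Z}X$, for every $Y$. This gives both (a) and (c), so $X\in\mathbf{SP}$.

MBCore conditions only on sets in $\mathcal Z$, so it gives the same output on every $\mathcal Z$-equivalent DAG. The argument above applies to each of them.

*Every member of $\mathbf{PC}$ is possible.* Let $X\in\mathbf{PC}$. By Theorems 2 and 3, one of the two arcs between $T$ and $X$ has no refutation at all. Call it $A\to B$. In particular, no set in $\mathcal Z$ separates $A$ and $B$. If $B\notin\mathrm{An}(A)$, add $A\to B$ by Theorem 6(ii). Otherwise $B\to A$ has no refutation by Theorem 6(i), and we add that arc. In both cases $X$ is adjacent to $T$ in an equivalent DAG.

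*Every member of $\mathbf{SP}$ is possible.* Suppose that $X$ enters $\mathbf{SP}$ through $C$. Let $(Y_1,\mathbf Z_1)$ and $(Y_2,\mathbf Z_2)$ be the inner refutations chosen at line 4. By (a), $C\notin\mathbf Z_1\cup\mathbf Z_2$.

By (b), $(Y_1,\mathbf Z_1)$ does not refute $T\to C$, and $(X,\mathbf Z_1)$ does not refute $X\to C$. Therefore

$$Y_1\sim_{\mathbf Z_1}C,\qquad C\sim_{\mathbf Z_1}X,\qquad Y_1\not\sim_{\mathbf Z_1}X .$$

Theorem 6(i) gives $C\notin\mathrm{An}(X)$. The same argument with $(Y_2,\mathbf Z_2)$ gives $C\notin\mathrm{An}(T)$.

Theorem 5 now applies. By Theorem 2, any refutation of $T\to C$ or $X\to C$ would yield an inner one, so neither arc has a refutation. Add $T\to C$ by Theorem 6(ii). This changes neither the refutations nor the descendants of $C$, so we may then add $X\to C$. In the resulting equivalent DAG, $X$ belongs to the boundary of $T$.

*Number of tests.* Phase I makes at most $v$ calls to *Filter*, each with at most $2nv$ tests. Condition (c) takes at most $n$ tests for each of fewer than $v^2$ pairs. All other tests search for inner refutations, and $v$ variables admit at most $v^{k+2}$ distinct tests of order at most $k$. □

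In particular, if any safe learner returns exactly $\mathbf{MB}_T$ on $\mathcal G$ within the budget, then so does MBCore.

## 6 Validation on Explicit Networks

In this section, we bound the size of the core, show that the discarded variables must be consulted, and examine stronger filters. The comparisons are proved rather than simulated.

### 6.1 Size of the Core

If $A\notin\beta(M(\mathbf U))$, then at most one vertex separates $A$ from $T$ in the full moral graph. By (F1), $A$ belongs to no $\mathbf K_{\mathbf W}$. Hence $\mathbf K\subseteq\beta(M(\mathbf U))$. In a polytree, the biconnected components of the moral graph are families, so $\mathbf K=\mathbf{MB}_T$. More generally, whenever the components containing $T$ have bounded total size, MBCore runs $O(n)$ tests, however dense the rest of the network is.

### 6.2 The Cost of the Unmodified Filter

**Theorem 8.** *On the network (1) with $m\ge2$, MBCore returns $\mathbf{MB}_T$ with budget $\mathcal Z_2$. A safe learner that runs the MBOR filter, and afterwards tests only variables of $\mathbf{MBS}\cup\{T\}$, must use order at least $m=n-4$ to reject $X$.*

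*Proof:* Here $\mathbf K_\emptyset=\{C\}$, $\mathbf K_C=\{S_1,\dots,S_m,X\}$ and $\mathbf{sep}_C(A)=\{C\}$. Since $A\not\perp X\mid C$, condition (c) rejects $X$. The output is $\{C,S_1,\dots,S_m\}=\mathbf{MB}_T$.

Let $\mathcal G_0$ be the network without $A\to X$, and let $\mathcal G'$ be $\mathcal G_0$ with $X\to C$ added. The MBOR filter receives the same answers on $\mathcal G$ and $\mathcal G'$. In both, only $C$ is marginally dependent on $T$, and $T\perp A\mid C$. In both, the $S_i$ and $X$ depend on $T$ given $C$ and at most one further variable. Thus only $A$ is discarded.

Tests that do not involve $A$ have the same answers on $\mathcal G$ and $\mathcal G_0$. In $\mathcal G_0$, a refutation $(Y,\mathbf Z)$ of $X\to C$ must have $Y=X$, since $A$ is isolated and all other variables are adjacent to $C$. Then $\mathbf Z$ contains every $S_i$. By Theorem 6(ii), $\mathcal G_0$ and $\mathcal G'$ are $\mathcal Z_{m-1}$-equivalent. Below order $m$, the learner therefore cannot distinguish $\mathcal G$ from $\mathcal G'$, in which $X$ is a spouse. □

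### 6.3 Stronger Filters

Define $\mathbf K^{(t)}_{\mathbf W}$ and $\mathbf K^{(t)}$ by allowing $|\mathbf Q|\le t$ in Definition 1. Theorem 4 concerns $t=1$.

At $t=2$, minimal separators can already be lost. Take the three paths $T\leftarrow P_i\leftarrow A_i\to Q_i\to X$, $i=1,2,3$. Each $A_i$ is discarded by conditioning on $\{P_i,Q_i\}$, although $\{A_1,A_2,A_3\}$ is a minimal separator of $T$ and $X$. This matters if the $A_i$ are binary and the other variables have large domains. When only the number of conditioning variables counts, exactly one further step is harmless.

**Theorem 9.** *(i) If $X\in\mathbf K^{(2)}_\emptyset$ is not adjacent to $T$, then $\mathbf K^{(2)}$ contains a separator of $T$ and $X$ of minimum size.*

*(ii) For infinitely many $n$, there is a DAG with $\mathbf{MB}_T^{\mathcal Z_4}=\mathbf{MB}_T$ that has the following property. A safe learner whose conditioning sets each contain at most three variables outside $\mathbf K^{(3)}\cup\{T\}$ needs order at least $(n+2)/8$ to return $\mathbf{MB}_T$.*

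*Proof:* (i) The minimum separators are the minimum vertex cuts between $T$ and $X$ in $H=M(T,X)$ [12]. Their size $\kappa$ is at least three. We use the standard device of a closest cut (see, e.g., [14]): choose a minimum cut $\mathbf S$ for which the component $\mathbf R$ of $T$ in $H-\mathbf S$ is smallest. By Menger's theorem, there are $\kappa$ internally disjoint paths from $T$ to $X$, each meeting $\mathbf S$ once.

Let $A\in\mathbf S$ lie on the path $\pi$. Suppose that a set $\mathbf Q$ of at most two vertices separates $A$ from $T$ in $H$. It contains a vertex $Q_1\in\mathbf R$ of $\pi$.

If $\mathbf Q\cap\mathbf R=\{Q_1\}$, put $\mathbf S'=(\mathbf S\setminus\{A\})\cup\{Q_1\}$. A path from $T$ that avoids $\mathbf S'$ could first leave $\mathbf R$ only at $A$, and it would then reach $A$ while avoiding $\mathbf Q$. So $\mathbf S'$ is a minimum cut with a smaller component, a contradiction.

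Otherwise $\mathbf Q\subseteq\mathbf R$. Since $\kappa\ge3$, one of the other paths avoids $\mathbf Q$. Follow it from $T$ to $X$ and return along $\pi$ to $A$. This route avoids $\mathbf Q$, again a contradiction.

Thus no two vertices separate $A$ from $T$ in $H$. The proof of Theorem 3, with $|\mathbf Q|\le2$, gives $A\in\mathbf K^{(2)}_\emptyset\cup\mathbf K^{(2)}_X$.

(ii) Let $m\ge2$ be a power of two. Give $X$ four children, each the root of a complete binary tree with $m$ leaves, directed away from $X$. Make all $4m$ leaves parents of $T$. Then $n=8m-2$, and $\mathbf{MB}_T$ is the set of leaves.

Let $A$ be $X$ or a non-leaf tree vertex. Given its at most four neighbors, $A$ is independent of every other variable. In a $\mathcal Z_4$-equivalent DAG, $A$ is therefore not adjacent to $T$. A common child of $A$ and $T$ would be one of these neighbors, and conditioning on it would connect $A$ to $T$. Hence $\mathbf{MB}_T^{\mathcal Z_4}=\mathbf{MB}_T$.

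Each non-leaf tree vertex has three neighbors in $M(\mathbf U)$, none of them $T$, so it lies outside $\mathbf K^{(3)}$. Let $\mathcal Z$ consist of the sets with at most three such vertices and fewer than $m$ leaves. Each set in $\mathcal Z$ misses all non-leaf vertices of one tree and at least one leaf of that tree. It therefore does not separate $X$ from $T$. By Theorem 6, adding $X\to T$ gives a $\mathcal Z$-equivalent DAG. To reject $X$, the learner must condition on at least $m=(n+2)/8$ leaves. □

## 7 Discussion and Conclusion

We asked what the MBOR filter costs in data efficiency. It keeps a smallest separator for every non-neighbor of the target, and it loses nothing that helps to reject a false parent or child. It can lose decisive evidence against false spouses, but tests of order at most two recover all of that evidence. One core therefore serves every budget that permits such tests, and a local search attains the best safe answer available from the whole data set.

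These results assume faithfulness and reliable tests, and we have not evaluated MBCore on finite samples. The core can contain every variable, in which case no tests are saved. The output is the smallest safe superset of the boundary, so it does not certify that each of its members belongs to the boundary. It remains open whether the smaller core $\mathbf K^{(2)}$, with a suitable replacement for condition (c), supports an analogue of Theorem 7 for the budgets $\mathcal Z_k$.
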